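# Approximating the Score of a Gaussian Mixture with a Single Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion-based algorithms for Gaussian mixtures fit the score with one polynomial per cluster. We ask what degree is needed when only one polynomial is allowed, and give answers that do not depend on the dimension. For an arbitrary mixing distribution on a ball of radius $D$, the worst-case degree for $L^2$ error $\varepsilon$ is $\Theta(D^2\ln^2(D/\varepsilon))$. If the means lie in $k$ balls of constant radius, degree $D\operatorname{polylog}(kD/\varepsilon)$ suffices, and the factor $D$ is necessary once $k\ge D$. For $k$ Gaussians with unrestricted means and fixed $\varepsilon$, the worst-case degree is $2^{k+o(k)}$. The main tool is a linear operator that gives a near-best polynomial approximation under all Gaussians centered in a ball at once. It also shows that degree $\widetilde O(D^2)$ is nearly Bayes-optimal in every Gaussian additive model with signal norm at most $D$, and that low-degree learning guarantees pass from a Gaussian to a Gaussian mixture at an additive cost in degree.

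## 1 Introduction and main results

Let $Q$ be a probability measure on $\mathbb R^n$, and let
$$P=Q*\mathcal N(0,I_n)$$
be the law of $Y=\mu+\xi$, where $\mu\sim Q$ and $\xi\sim\mathcal N(0,I_n)$ are independent. By Tweedie's formula, the score of $P$ is $s(y)=f(y)-y$, where $f(y)=\mathbb E[\mu\mid Y=y]$. We study
$$\deg_\varepsilon(Q)=\min\{\deg g:\ g:\mathbb R^n\to\mathbb R^n\text{ is a polynomial},\ \|s-g\|_{L^2(P)}\le\varepsilon\}.$$

Gatmiry, Kelner and Lee [GKL24] learn $P$ by polynomial regression on the scores along a diffusion. For one cluster of radius $D$, they obtain error $\varepsilon D$ with degree $O(D^4\ln^4(1/\varepsilon)\max\{D^2,\ln(1/\varepsilon)\})$. For several clusters, they remark that one low-degree polynomial is insufficient, and they fit a separate polynomial on each cell of a Voronoi partition. Much of their algorithm is devoted to maintaining this partition.

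How much do the pieces save? In other words, how large can $\deg_\varepsilon(Q)$ be? The question also has a meaning outside diffusion models. Since $f$ is the Bayes estimator, $\deg_\varepsilon(Q)$ is the degree at which polynomial estimators become statistically optimal.

### 1.1 Main results

We use the class of [GKL24], without its minimum weight condition.

**Assumption 1.1** ($k$-locality)**.** The support of $Q$ lies in $B_D(0)$ and is covered by balls $B_R(c_1),\dots,B_R(c_k)$, where $R\ge0$.

**Theorem 1.2.** *There are absolute constants $c,C>0$ such that the following hold for $D\ge1$, $k\ge2$ and $0<\varepsilon\le c$. The upper bounds hold in every dimension.*

1. *If $Q$ is supported on $B_D(0)$, then*
$$\deg_\varepsilon(Q)\le CD^2\ln^2(D/\varepsilon).$$
*Some such $Q$ has $\deg_\varepsilon(Q)\ge cD^2\ln^2(D/\varepsilon)$.*

2. *If $Q$ satisfies Assumption 1.1, then*
$$\deg_\varepsilon(Q)\le D\,\big(R+\ln(kD/\varepsilon)\big)^C.$$
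*Some such $Q$ on the line, with $R=0$, has $\deg_\varepsilon(Q)\ge c\min\{k,D\}$.*

3. *If $Q$ has at most $k$ atoms, with arbitrary locations and weights, then*
$$\deg_\varepsilon(Q)\le 2^{k+C\sqrt{k\ln k}}\ln^C(1/\varepsilon).$$
*Some such $Q$ on the line, with all weights at least $1/(4k)$, has $\deg_\varepsilon(Q)\ge2^{k-1}$.*

Part 1 is sharp in both parameters simultaneously. Part 2 says that removing the pieces costs a factor of $D$, up to logarithms, when $R$ is constant and $k\ge D$. Part 3 says that for a fixed number of Gaussians the pieces are unnecessary, however far apart the means are, but that each additional Gaussian can double the degree.

All three upper bounds rest on the next theorem, which applies to general functions. Write $\|\cdot\|_x$ for the $L^2$ norm under $\mathcal N(x,I_n)$, and put
$$E_\ell(h;x)=\min_{\deg g\le\ell}\|h-g\|_x .$$

**Theorem 1.3** (Simultaneous approximation)**.** *Let $D\ge1$ and let $d\ge CD^2\ln^2(2D)$ be an integer. There is a linear map $\mathcal V$, from measurable vector-valued functions of polynomial growth on $\mathbb R^n$ to polynomials of degree at most $d$, such that for every $h$ and every $|x|\le D$,*
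$$\|\mathcal Vh\|_x\le17\|h\|_x,\qquad \|h-\mathcal Vh\|_x\le18\,E_{d/6}(h;x).$$

We give three consequences. The first is a universal upper bound for low-degree estimation.

**Corollary 1.4.** *Suppose $|\mu|\le D$ almost surely, where $D\ge1$, and let $\psi$ be any vector-valued function with $|\psi|\le1$. For $0<\varepsilon\le1/2$, some polynomial in $Y$ of degree $O(D^2\ln^2(D/\varepsilon))$ estimates $\psi(\mu)$ with mean squared error at most the Bayes error plus $\varepsilon^2$.*

The second transfers the low-degree algorithm from a Gaussian to a mixture.

**Corollary 1.5.** *Let $\mathcal H$ be a translation-invariant class of $\pm1$-valued functions with $E_\ell(h;0)\le\varepsilon$ for all $h\in\mathcal H$. Under any marginal $Q*\mathcal N(0,I_n)$ with $Q$ supported on a ball of radius $D\ge1$, polynomial regression agnostically learns $\mathcal H$ to excess error $O(\varepsilon)$ in time $\operatorname{poly}(n^{\ell+D^2\ln^2(2D)},1/\varepsilon)$.*

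For example, $\ell=O(\varepsilon^{-4}\ln k)$ works for intersections of $k$ halfspaces [KOS08]. The third consequence improves the piecewise approximation itself.

**Corollary 1.6.** *Under Assumption 1.1 with $R\ge1$, suppose each $B_R(c_i)$ has positive mass, and let $0<\varepsilon\le1/2$. The score is within $\varepsilon$ in $L^2(P)$ of a function that is, on each Voronoi cell of $c_1,\dots,c_k$, a polynomial of degree $O\big((R^2+\ln(k/\varepsilon))\ln^2(kR/\varepsilon)\big)$.*

For clusters of constant radius in the parameter range of [GKL24], this lowers the degree from $\ln^7(1/\varepsilon)$ to $\ln^3(1/\varepsilon)$.

We have not optimized the logarithmic exponents in parts 2 and 3 of Theorem 1.2. We leave open the exact interpolation between the three regimes, and whether Theorem 1.3 holds without the factor $\ln^2(2D)$.

### 1.2 Related work

**Learning Gaussian mixtures.** Piecewise polynomial score estimates are used in [GKL24] and, for more general covariances, in [CKS24]. For $k$ identity-covariance components, density estimation takes quasi-polynomial time by [DK20], polynomial time for means in a ball of radius $O(\sqrt{\ln k})$ by [DK24], and polynomial time in general by [DD26]. Our results concern degree and do not improve those running times. The method of [DD26] reweights the Hermite levels of a density, as our operator does for a general function, but its weights and guarantee are different. Polynomial approximations of square roots of Gaussian density ratios appear in [CK26].

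**Low-degree estimation.** The low-degree mean squared error was introduced as a measure of computational difficulty in [SW22]. Polynomial approximation of posterior means in one dimension is studied in [AC21]. The closest result to Corollary 1.4 that we know is [FJSW26, Appendix E]. It treats the $N\times N$ spiked Wigner model with a bounded prior, and shows that degree $O_\varepsilon(N)$ reaches the Bayes error within any fixed $\varepsilon$ at almost every signal strength. In that model our bound has an extra factor $\ln^2N$, but it gives inverse-polynomial accuracy at every signal strength. It also needs no structure in the prior.

**Approximation by polynomials.** Learning by polynomial regression is developed in [KKMS08, KOS08]. Smoothed versions appear in [CKKMS24], where the dependence on the smoothing scale multiplies the dependence on the concept class. In Corollary 1.5 the two are added.

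We borrow several tools. Near-best linear approximation by de la Vallée Poussin means is classical for a single weight [Lub07]. Our kernel uses Ingham's construction [Ing34], and our analysis uses the Bargmann transform [Bar61]. The link between complex poles and Hermite coefficients goes back to [Hil40]. Section 5 adapts the isolation argument of [VV86], in the form used for probabilistic polynomials for OR [BRS91, Tar93]. Differentiation by replicas and the nearest-center estimate in Lemma 5.1 come from [GKL24].

### 1.3 Notation

We write $\gamma_x$ for $\mathcal N(x,I_n)$ and its density, and $\gamma=\gamma_0$. The symbol $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a tensor. Norms $\|\cdot\|_{L^q}$ with no measure indicated refer to the joint law of $(\mu,\xi)$. The bracket $\langle\cdot\rangle_y$ is the posterior expectation given $Y=y$, and $\mu'$ is a second, conditionally independent draw from the posterior. Constants $c,C$ are absolute and may change between lines. Standard inequalities are collected in Appendix A.

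## 2 Proof overview

Under any one component $\gamma_\mu$, the score is easy to approximate, because its derivatives are controlled by posterior moments. The difficulty is that the best polynomial depends on $\mu$, and a polynomial that is accurate near one mean can be enormous near another. We use a different way of joining these approximations in each regime.

- **A smooth cutoff in degree.** Reweighting Hermite levels amounts to averaging complex rotations $z\mapsto e^{i\theta}z$. Seen from a center $x\in B_D(0)$, such a rotation magnifies the part of degree at most $d$ by $e^{O(D\sqrt d|\theta|)}$. A kernel of degree $d$ can cancel this growth once $d\gtrsim D^2\ln^2D$. No change of measure is needed.

- **Isolation.** Testing that a point is far from a cluster is an OR of halfspace tests, each of which costs degree about $D$. A probabilistic polynomial computes this OR cheaply, but it takes very large values when it fails. We make it succeed on a net of all likely noise vectors, so that failure is too rare to affect the $L^2$ error.

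- **Zeros of increasing multiplicity.** To suppress a polynomial of degree $d$ near a very distant mean, we multiply it by a factor vanishing to order about $d$ there. This doubles the degree. Hermite interpolation shows that the doubling cannot be avoided.

## 3 One polynomial for many Gaussians

For $h$ of polynomial growth, define the entire function
$$F_h(z)=\mathbb E\big[h(\xi)e^{z\cdot\xi-z\cdot z/2}\big],\qquad z\in\mathbb C^n.$$
For real $x$, we have $F_h(x)=\mathbb Eh(x+\xi)$. The transform sends the Hermite polynomial $\mathrm{He}_\alpha$ to $z^\alpha$. Thus it sends the degree-$j$ Hermite component $h_j$ of $h$ to the degree-$j$ homogeneous part of $F_h$. Parseval's identity under $\gamma_x$ reads
$$\|h\|_x^2=\sum_{j\ge0}\frac{|\nabla^jF_h(x)|^2}{j!}.\tag{1}$$

**Lemma 3.1** (Complex shifts)**.** *If $x\in\mathbb R^n$, $v\in\mathbb C^n$ and $|v|\le\sqrt d/8$, then*
$$\Big(\sum_{j\le d}\frac{|\nabla^jF_h(x+v)|^2}{j!}\Big)^{1/2}\le2e^{|v|\sqrt{2d}}\|h\|_x.$$

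*Proof.* For $j\le d$, Taylor expansion at $x$ gives
$$\frac{|\nabla^jF_h(x+v)|}{\sqrt{j!}}\le\sum_{i\ge0}\frac{|v|^i(d+i)^{i/2}}{i!}\cdot\frac{|\nabla^{j+i}F_h(x)|}{\sqrt{(j+i)!}}.$$
By Minkowski's inequality and (1), it suffices to bound $\sum_i|v|^i(d+i)^{i/2}/i!$. The terms with $i\le d$ sum to at most $e^{|v|\sqrt{2d}}$. A term with $i>d$ is at most $(e|v|\sqrt{2/i})^i\le2^{-i}$. ∎

**Lemma 3.2** (The kernel)**.** *Let $d\ge CD^2\ln^2(2D)$ and $A=D\sqrt{2d}$. There is a real even $\kappa\in L^1(\mathbb R)$ such that $\lambda(\tau)=\int\kappa(\theta)e^{i\tau\theta}d\theta$ equals $1$ for $|\tau|\le d/6$ and vanishes for $|\tau|\ge d$, and*
$$\int|\kappa(\theta)|\,e^{A\min\{|\theta|,2\}}\,d\theta\le3e.$$

*Proof.* Let $\lambda_0$ be the trapezoid equal to $1$ on $[-d/3,d/3]$ and $0$ outside $[-2d/3,2d/3]$. It is the transform of a kernel $\kappa_0$ equal to twice one Fejér kernel minus another, so $\int|\kappa_0|\le3$.

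Let $S$ be a sum of independent variables, uniform on $[-eA/j,eA/j]$ for $1\le j\le\lceil2A\rceil$. Then
$$|S|\le eA(1+\ln\lceil2A\rceil)\le d/6$$
by the assumption on $d$. The characteristic function of $S$ is
$$\Phi(\theta)=\prod_j\frac{\sin(eA\theta/j)}{eA\theta/j}.$$
All factors have modulus at most $1$, and those with $j\le A|\theta|$ have modulus at most $1/e$. Hence $|\Phi(\theta)|\le e^{1-A\min\{|\theta|,2\}}$. Take $\kappa=\kappa_0\Phi$, whose transform is $\lambda(\tau)=\mathbb E\lambda_0(\tau+S)$. ∎

*Proof of Theorem 1.3.* Define $\mathcal Vh=\sum_{j\le d}\lambda(j)h_j$. Comparing homogeneous parts gives
$$F_{\mathcal Vh}(z)=\int\kappa(\theta)F_h(e^{i\theta}z)\,d\theta.$$
This is a polynomial of degree at most $d$, so only the terms $j\le d$ occur when (1) is applied to $\mathcal Vh$. Therefore
$$\|\mathcal Vh\|_x\le\int|\kappa(\theta)|\Big(\sum_{j\le d}\frac{|(\nabla^jF_h)(e^{i\theta}x)|^2}{j!}\Big)^{1/2}d\theta.$$
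The shift $v=(e^{i\theta}-1)x$ satisfies $|v|\le D\min\{|\theta|,2\}\le\sqrt d/8$. Lemmas 3.1 and 3.2 now give $\|\mathcal Vh\|_x\le6e\|h\|_x\le17\|h\|_x$.

If $\deg g\le d/6$, then $\mathcal Vg=g$, and so $h-\mathcal Vh=(h-g)-\mathcal V(h-g)$. Choose $g$ to be the best approximation under $\gamma_x$. ∎

By translation, the theorem holds for a ball with any center.

## 4 The score for a single cluster

### 4.1 Derivatives of posterior means

**Lemma 4.1.** *Let $Q$ have bounded support and let $\psi$ be bounded on it. For all $a,y\in\mathbb R^n$ and $m\ge1$,*
$$|\nabla^m\langle\psi\rangle_y|\le2^mm!\,\big\langle|\psi|^{m+1}\big\rangle_y^{1/(m+1)}\big\langle|\mu-a|^{m+1}\big\rangle_y^{m/(m+1)}.$$

*Proof.* For independent posterior draws $\mu^1,\mu^2,\dots$, differentiation gives
$$\nabla\langle G(\mu^1,\dots,\mu^j)\rangle_y=\Big\langle G\otimes\Big(\sum_{i\le j}(\mu^i-a)-j(\mu^{j+1}-a)\Big)\Big\rangle_y .$$
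After $m$ steps, the coefficients have total absolute value at most $\prod_{j\le m}2j$. Each term is the expectation of a tensor product of $\psi(\mu^1)$ and $m$ vectors of the form $\mu^i-a$. Apply Hölder's inequality. ∎

In $\|\nabla^mh\|_x^2$, the squared norm of the degree-$j$ Hermite component under $\gamma_x$ has weight $j(j-1)\cdots(j-m+1)$. Consequently,
$$E_\ell(h;x)^2\le(2/\ell)^m\|\nabla^mh\|_x^2\qquad(\ell\ge2m).\tag{2}$$

### 4.2 The upper bound

**Proposition 4.2.** *Let $Q$ be supported on $B_D(0)$ with $D\ge1$, let $|\psi|\le1$, and let $0<\delta\le1/2$. There is a polynomial $g$ of degree $O(D^2\ln^2(D/\delta))$ with $\|\langle\psi\rangle-g\|_x\le\delta$ for every $|x|\le D$.*

*Proof.* Lemma 4.1 gives $|\nabla^m\langle\psi\rangle|\le(2Dm)^m$. By (2), $E_\ell(\langle\psi\rangle;x)\le e^{-m}$ for every $x$ once $\ell\ge60D^2m^2$. Take $m=\lceil\ln(18/\delta)\rceil$ and apply Theorem 1.3. ∎

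### 4.3 A matching lower bound

**Lemma 4.3.** *Let $D\ge1$, $|a|\le2$ and $\varsigma(t)=(1+e^{-D(t-a)})^{-1}$. Every polynomial $p$ of degree at most $d$ satisfies*
$$\|\varsigma-p\|_0^2\ge cD^{-1}e^{-4\pi\sqrt d/D}.$$

*Proof.* We may assume $\|p\|_0\le2$. For $\tau>0$, move the contour in $\int\varsigma(t)\gamma(t)e^{i\tau t}dt$ to $\operatorname{Im}t=2\pi/D$. It crosses one pole, at $a+i\pi/D$, where $\varsigma$ has residue $1/D$. The pole contributes a term of modulus at least $cD^{-1}e^{-\pi\tau/D}$.

Since $\varsigma$ has period $2\pi i/D$, the remaining integral is
$$e^{-2\pi\tau/D}\int\varsigma(t)\,\gamma(t+2\pi i/D)\,e^{i\tau t}dt .$$
The function $\varsigma(t)\gamma(t+2\pi i/D)$ has total variation at most $C$. Integration by parts bounds the display by $Ce^{-2\pi\tau/D}/\tau$.

The $j$th normalized Hermite coefficient of $e^{i\tau t}$ has squared modulus $e^{-\tau^2}\tau^{2j}/j!$. For $\tau\ge2\sqrt d$, it follows that
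$$\Big|\int p(t)\gamma(t)e^{i\tau t}dt\Big|\le2\big(2^de^{-\tau^2/2}\big)^{1/2}\le2e^{-\tau^2/8}.$$

For $\tau\ge\tau_0=2\sqrt d+CD$, the pole dominates both other terms. Since $\gamma\le1$, Plancherel's theorem gives
$$\|\varsigma-p\|_0^2\ge\int|(\varsigma-p)\gamma|^2dt\ge cD^{-2}\int_{\tau_0}^\infty e^{-2\pi\tau/D}d\tau.\qquad∎$$

We now choose a mixture in which this steep sigmoid is encountered with constant probability.

**Proposition 4.4.** *Let $D\ge1$ and $n=\lceil e^{D^2/2}\rceil+1$, and let $Q$ be uniform on $De_1,\dots,De_n$. Every polynomial $g$ of degree at most $d$ satisfies $\|f-g\|_{L^2(P)}^2\ge cDe^{-4\pi\sqrt d/D}$.*

*Proof.* Condition on $\mu=De_i$ and on $(\xi_j)_{j\ne i}$. As a function of $\xi_i$, the $i$th coordinate of $f(Y)$ is $D\varsigma(\xi_i)$, with
$$a=\frac1D\ln\sum_{j\ne i}e^{D\xi_j}-D .$$
The $i$th coordinate of $g(Y)$ is a polynomial in $\xi_i$ of degree at most $d$.

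The sum has expectation at most $2e^{D^2}$, so $\mathbb P(a>2)\le2e^{-2}$. Also $(n-1)\mathbb P(\xi_j\ge D-2)\ge1$. For $D\le2$ this holds because $n-1\ge2$, and for $D>2$ it follows from $\mathbb P(\xi_j\ge D-2)\ge\gamma(D-1)$. Since $a\ge\max_{j\ne i}\xi_j-D$, we get $\mathbb P(a<-2)\le1/e$. Thus $|a|\le2$ with probability at least $1/3$, and Lemma 4.3 applies on that event. ∎

## 5 From one cluster to $k$ clusters

Throughout this section Assumption 1.1 holds. We may take the centers to be distinct points of $B_D(0)$, by projecting them onto that ball and adding points if needed. Let $\mathcal U$ be the set of unit vectors $(c_j-c_i)/|c_j-c_i|$, and define the seminorm
$$\|y\|_*=\max_{u\in\mathcal U}u\cdot y .$$
A union bound gives $\mathbb P(\|\xi\|_*>t)\le k^2e^{-t^2/2}$.

Set
$$L=\lceil R+\ln(kD/\varepsilon)\rceil,\qquad K=\lceil2\log_2k\rceil+1,\qquad\Delta=L^{40},\qquad r=10L^{42}.$$
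Since $\varepsilon\le c$, we may assume that $L$ exceeds any given absolute constant. In particular $K\le3L$ and $r\ge(K^2+1)\Delta$.

### 5.1 Approximation near one center

**Lemma 5.1.** *For each $i$, there is a polynomial $g_i$ of degree at most $L^{85}$ with*
$$\mathbb E\big[\mathbf 1\{\|Y-c_i\|_*\le r\}\,|f-g_i|^2(Y)\big]\le e^{-L^{25}},\qquad\|f-g_i\|_{L^8}\le e^{L^{87}}.$$

*Proof.* Let $\hat c$ be the center nearest to $Y$, and suppose $\mu\in B_R(c_j)$. Projecting onto the direction of $\hat c-c_j$ shows that $|\hat c-c_j|/2\le R+\|\xi\|_*$. Hence $|\mu-\hat c|\le3R+2\|\xi\|_*$.

Put $m=L^{25}$. The pairs $(\mu,Y)$ and $(\mu',Y)$ have the same law, so
$$\|\mu-\mu'\|_{L^{2m+2}}\le2\|\mu-\hat c\|_{L^{2m+2}}\le\rho:=C(R+\sqrt{\ln k}+\sqrt m).$$
Apply Lemma 4.1 with $\psi(\cdot)=\cdot-a$, taking $a$ to be the true mean. Together with (2) and Jensen's inequality, this gives
$$\mathbb E\,E_\ell(f;\mu)^2\le\rho^2(8m^2\rho^2/\ell)^m\le\rho^2e^{-2m}\quad\text{for }\ell\ge60\rho^2m^2=O(L^{75}).$$

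Let $g_i=\mathcal Vf$, using Theorem 1.3 on $B_{3r}(c_i)$ with $d=L^{85}$. This is allowed because $r^2\ln^2r=O(L^{84}\ln^2L)$. The means in $B_{3r}(c_i)$ contribute at most $18^2\rho^2e^{-2m}$ to the expectation in the lemma.

Now take a mean $\mu\notin B_{3r}(c_i)$, say $\mu\in B_R(c_j)$. Let $u$ be the unit vector from $c_i$ to $c_j$, and set
$$t=u\cdot(\mu-c_i)-r\ge r,\qquad x=\mu-tu.$$
Then $|x-c_i|\le r+R\le3r$. If $\|y-c_i\|_*\le r$, then $u\cdot(y-x)\le0$, so $\gamma_\mu(y)\le e^{-t^2/2}\gamma_x(y)$. As $|f|\le D$, these means contribute at most $(18D)^2e^{-r^2/2}$. This proves the first bound.

The second bound follows from $\|g_i\|_{c_i}\le17D$, the inequality $|\mu-c_i|\le2D$, and Lemma A.1. ∎

### 5.2 A polynomial partition of unity

**Lemma 5.2** (Isolation with a margin)**.** *Let $X$ be a finite set, let $\Gamma>0$, and let $(a_i)_{i\in I}$ be at most $k^2$ real functions on $X$. There are $T=\lceil16K^2\ln(2|X|)\rceil$ pairs $(S_\alpha,\theta_\alpha)$, with $S_\alpha\subseteq I$ and $\theta_\alpha\in\{0,\Gamma,\dots,(K-1)\Gamma\}$, having the following property. Whenever $\min_ia_i(x)\le0$, there is an $\alpha$ such that one index of $S_\alpha$ has $a_i(x)\le\theta_\alpha$ and all its other indices have $a_i(x)>\theta_\alpha+\Gamma$.*

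*Proof.* Fix such an $x$, and let $N_j$ count the indices with $a_i(x)\le j\Gamma$. Since $1\le N_0\le N_K\le2^{K-1}$, some $j<K$ has $N_{j+1}\le2N_j$.

Choose $\theta$ uniformly from its $K$ possible values. Choose $p$ uniformly from $\{2^{-2},\dots,2^{-K-1}\}$, and put each index in $S$ independently with probability $p$. With probability at least $K^{-2}$, we have $\theta=j\Gamma$ and $1/8<pN_j\le1/4$. In that case the pair works for $x$ with probability $N_jp(1-p)^{N_{j+1}-1}\ge1/16$. Take $T$ independent pairs and a union bound over $X$. ∎

**Lemma 5.3.** *Put $M=e^{L^{24}}$ and $\eta=e^{-L^{88}}$. There are polynomials $w_1,\dots,w_k$ of degree $DL^{O(1)}$, and an event $G$ with $\mathbb P(G^c)\le2\sqrt\eta$, such that:*

1. *$\|w_i\|_{L^8}\le M$;*
2. *on $G$, we have $|w_i(Y)|\le M\,\mathbf 1\{\|Y-c_i\|_*\le r\}+M\eta$;*
3. *if $\|\xi\|_*\le\Delta/4$, then $|1-\sum_iw_i(Y)|\le M\eta$.*

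*Proof.* **A net for the noise.** Let $W=\{y:\|y\|_*\le\Delta/6\}$ and $\zeta=L^{44}$. Since $\gamma(W)\ge1/2$, Gaussian isoperimetry shows that $\xi\in W+B_\zeta(0)$ except with probability $e^{-\zeta^2/2}=\sqrt\eta$. By the dual Sudakov inequality, $B_{2\zeta}(0)$ is covered by $\exp(C(\zeta/\Delta)^2\ln k)$ translates of $W$.

It follows that there is a finite set $X$, containing the centers, with $\ln|X|=O(L^9)$ and $\mathbb P(Y\notin X+2W)\le\sqrt\eta$. For this set, Lemma 5.2 has $T=O(L^{11})$. Put $A=4D+L^{111}$ and
$$G=\{Y\in X+2W\}\cap\{\|\xi\|_*\le A/2\}.$$
Then $\mathbb P(G^c)\le2\sqrt\eta$. Let $b$ be the step polynomial of Lemma A.2 with parameters $A$ and $\eta$.

**Testing the distance to one center.** Fix $i$ and $\vartheta\in\{0,K\Delta,\dots,(K-1)K\Delta\}$. Apply Lemma 5.2, with $\Gamma=\Delta$, to the affine functions
$$a_u(y)=\vartheta+K\Delta-u\cdot(y-c_i),\qquad u\in\mathcal U.$$
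Define
$$\chi_{i,\vartheta}(y)=\prod_{\alpha\le T}\Big(1-\sum_{u\in S_\alpha}b\big(a_u(y)-\theta_\alpha-\Delta/2\big)\Big).$$
At $y=Y$, every argument of $b$ has modulus at most $r+2D+\|\xi\|_*\le A/2+\|\xi\|_*$.

Suppose that $\|\xi\|_*\le A/2$ and that $\|Y-x\|_*\le\Delta/3$ for some $x\in X$. All values of $b$ then lie in $[0,1]$, and $|a_u(Y)-a_u(x)|\le\Delta/3$. If $\|x-c_i\|_*\le\vartheta$, all values of $b$ are at most $\eta$. If $\|x-c_i\|_*\ge\vartheta+K\Delta$, isolation supplies a factor of modulus at most $k^2\eta$. Therefore
$$\begin{aligned}|\chi_{i,\vartheta}(Y)-1|&\le Tk^2\eta&&\text{if }\|x-c_i\|_*\le\vartheta,\\ |\chi_{i,\vartheta}(Y)|&\le k^{2T}\eta&&\text{if }\|x-c_i\|_*\ge\vartheta+K\Delta.\end{aligned}\tag{3}$$

**Selecting one center.** Apply Lemma 5.2 again, with $\Gamma=K\Delta$, to the functions $x\mapsto\|x-c_i\|_*$. Call the resulting pairs $(S'_\alpha,\vartheta_\alpha)$, and set
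$$\Psi_\alpha=\sum_{i\in S'_\alpha}\chi_{i,\vartheta_\alpha},\qquad w_i=\sum_{\alpha:\,i\in S'_\alpha}\chi_{i,\vartheta_\alpha}\prod_{\alpha'<\alpha}(1-\Psi_{\alpha'}).$$
Telescoping gives $1-\sum_iw_i=\prod_\alpha(1-\Psi_\alpha)$. Also $\deg w_i\le T^2\deg b=DL^{O(1)}$.

If all values of $b$ have modulus at most $\beta\ge1$, then $|w_i|$ and all products of distinct factors $|1-\Psi_\alpha|$ are at most $e^{O(L^{23})}\beta^{T^2}$. On $G$ we can take $\beta=1$. If moreover $\|Y-c_i\|_*>r$, the second line of (3) applies to every $\chi_{i,\vartheta}$. This proves property 2.

If $\|\xi\|_*\le\Delta/4$, we can use (3) with $x$ equal to a center within distance $R$ of $\mu$. By the second isolation, some $\Psi_\alpha(Y)$ is within $Tk^{2T+1}\eta$ of $1$. This proves property 3.

Finally, if $\|\xi\|_*>A/2$, Lemma A.2 lets us take $\beta=\exp(CL^{88}\|\xi\|_*)$. Since $A\ge L^{111}$, we have $\beta^{8T^2}\le\exp(\|\xi\|_*^2/4)$ on this event. The last quantity has expectation at most $\sqrt2k^2$, which proves property 1. ∎

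### 5.3 Joining the pieces

**Proposition 5.4.** *Under Assumption 1.1, $\deg_\varepsilon(Q)\le DL^{O(1)}$.*

*Proof.* Take $g=\sum_iw_ig_i$, so that
$$f-g=\Big(1-\sum_iw_i\Big)f+\sum_iw_i(f-g_i).$$
By Lemma 5.3 and Hölder's inequality, the first term has $L^2$ norm at most
$$DM\eta+D(1+kM)\big(k^2e^{-\Delta^2/32}\big)^{1/4}.$$
Splitting according to $G$ and using Lemma 5.1, each remaining term has $L^2$ norm at most
$$Me^{-L^{25}/2}+M\eta\,e^{L^{87}}+Me^{L^{87}}(2\sqrt\eta)^{1/4}.$$
Since $k,D\le e^L$, the total is at most $e^{-L}\le\varepsilon$. ∎

**Proposition 5.5.** *Let $Q$ be uniform on $\{0,10,\dots,10(k'-1)\}\subset\mathbb R$. Then $\deg_{1/10}(Q)\ge k'/2$.*

*Proof.* Within distance $1$ of an atom $x$, we have $|f-x|\le\sum_{i\ne0}10|i|e^{10|i|-50i^2}<0.1$. So $s\ge0.4$ on $[x-1,x-\frac12]$ and $s\le-0.4$ on $[x+\frac12,x+1]$. Each of these intervals has $P$-mass at least $0.14/k'$. A polynomial that does not change sign on $[x-1,x+1]$ therefore incurs squared error greater than $0.02/k'$ there. To have total squared error at most $0.01$, it must change sign near at least half of the atoms. ∎

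## 6 Means at arbitrary distances

### 6.1 A distant component doubles the degree

For a finitely supported $Q$ on the line, let $e_d(Q)=\min_{\deg p\le d}\|s-p\|^2_{L^2(P)}$.

**Lemma 6.1.** *Fix $Q$, $d$ and $0<\alpha<1$, and let $Q_t=(1-\alpha)Q+\alpha\delta_t$. Then*
$$\liminf_{t\to\infty}e_{2d+1}(Q_t)\ge(1-\alpha)e_d(Q).$$

*Proof.* Let $s_t$ be the score of $P_t=Q_t*\gamma$, and let $p_t$ be its projection in $L^2(P_t)$ onto polynomials of degree at most $2d+1$. Since $s_t(Y)=-\mathbb E[\xi\mid Y]$, we have $\|p_t\|_{L^2(P_t)}\le1$. Thus $p_t$ is bounded in both $L^2(P)$ and $L^2(\gamma_t)$. Its derivatives at $0$ and at $t$ are consequently bounded uniformly in $t$.

The polynomial $y\mapsto p_t(ty)$ is determined linearly by its derivatives of order at most $d$ at $0$ and $1$, all of which are $O(t^d)$. Its coefficients are therefore $O(t^d)$. This means that the coefficient of $y^j$ in $p_t$ is $O(t^{d-j})$, so every subsequential limit of $p_t$ has degree at most $d$. As $s_t\to s$ pointwise and $P_t\ge(1-\alpha)P$, Fatou's lemma finishes the proof. ∎

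Start from $e_0(\delta_0)=1$ and apply the lemma $k-1$ times with $\alpha=1/(2k)$. Since $(1-\alpha)^{k-1}>1/2$, we obtain a measure $Q$ with $k$ atoms, all of weight at least $1/(4k)$, for which
$$e_{2^{k-1}-1}(Q)\ge1/2.\tag{4}$$

### 6.2 Suppressing distant components

Put $\beta=\sqrt{(\ln k)/k}$ and
$$H=4e^{\beta k}(4k^2)^{6/\beta}=e^{O(\sqrt{k\ln k})}.$$
The parameters $r$ and $m$ below are unrelated to those in Section 5.

**Lemma 6.2.** *Let $r$ exceed a sufficiently large absolute constant, and let $m\ge r$ be an integer with $kHm\le r^{1.05}$. Given at most $k$ atoms and one of them, $x_0$, there is a polynomial $\omega$ of degree at most $5\cdot2^kr^{1.05}$ with the following properties. For any atom $x$ and any vector $v$, write $t=|x-x_0|$ and $z=|v|$.*

1. *If $t\ge r$, then $|\omega(x+v)|\le t^{-m/8}\exp(r^{1/3}z)$.*
2. *If $t<r$, then $|\omega(x+v)|\le\sqrt2\exp(r^{1/3}z)$. If also $z\le r/3$, then $|\omega(x+v)|\le\sqrt2$.*
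3. *If $z\le r^{1/3}$, then $|\omega(x_0+v)-1|\le1/5$.*

*Proof.* Translate so that $x_0=0$. List the atoms of norm at least $r$ as $x_1,x_2,\dots$, in increasing order of $t_j=|x_j|$. Put
$$\Lambda_j=\ln(t_j/r^{3/4})\ge\tfrac14\ln t_j,$$
and call $j$ *remote* if $\Lambda_j>k^2\ln r$. Define
$$\phi_j(y)=\begin{cases}1-x_j\cdot y/t_j^2,&j\text{ remote},\\1-|y|^2/t_j^2,&\text{otherwise},\end{cases}\qquad\delta_j=\deg\phi_j .$$
We take $\omega=\prod_j\phi_j^{m_j}$, with multiplicities defined recursively by
$$m_j=\lceil\nu(\Lambda_j)\rceil,\qquad\nu(\Lambda)=m+\Big(1+\frac1k\Big)\sum_{i:\,\Lambda_i<\Lambda}\delta_im_i\Big(1-\frac{\Lambda_i}\Lambda\Big).$$
Note that $\nu$ is nondecreasing.

**The degree.** For nonremote $j$, we have $m_j\le2m+3\sum_{i<j}m_i(1-\Lambda_i/\Lambda_j)$. Use the inequalities $u^{6/\beta}(1-u)\le\beta/6$ for $u\in[0,1]$ and $\sum_{i<j}(1+\beta)^{i-j}\le1/\beta$. Induction gives
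$$m_j\le4m(1+\beta)^j(4\Lambda_j/\ln r)^{6/\beta}\le Hm.$$
For remote $j$, the partial degrees $N_j=\sum_{i\le j}\delta_im_i$ satisfy $N_j+2m\le(2+1/k)(N_{j-1}+2m)$. Hence the total degree $N$ obeys
$$N\le(2+1/k)^k(2kH+2)m\le5\cdot2^kr^{1.05}.$$
In particular, $Nr^{-k^2}\le r^{-2}$, and $\lambda:=\sum_i\delta_im_i/t_i\le3r^{0.05}$.

We also need to know that the multiplicities vary slowly. The definition gives $\nu(\Lambda+1)-\nu(\Lambda)\le6k\,\nu(\Lambda+1)/\Lambda$. Thus $\nu(\Lambda+1)\le2\nu(\Lambda)$ for $\Lambda\ge12k$, and
$$m_i\le4m_j\,t_i/t_j\quad\text{whenever }\Lambda_i\ge\Lambda_j\ge12k.\tag{5}$$

**Property 1.** For both types of factor,
$$|\phi_i(x+v)|\le\big(\max\{1,t/t_i\}(1+z/t_i)\big)^{\delta_i}\exp\big(\mathbf 1\{i\text{ remote}\}\min\{1,t/t_i\}\big).\tag{6}$$
At $x=x_j$, the $j$th factor satisfies the better bound $|\phi_j(x_j+v)|\le(2z/t_j)(1+z/t_j)$. Therefore
$$\ln|\omega(x_j+v)|\le\sum_{i<j}\delta_im_i(\Lambda_j-\Lambda_i)+\Sigma_j+m_j\ln(2z/t_j)+\lambda z,$$
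where $\Sigma_j=\sum_{i\text{ remote}}m_i\min\{1,t_j/t_i\}$. By the definition of $m_j$, the first sum is at most $\frac k{k+1}(m_j-m)\Lambda_j$.

If $\Lambda_j\ge12k^2$, then (5) and monotonicity give $\Sigma_j\le4km_j$. Otherwise $\Sigma_j\le Ne^{12k^2}r^{-k^2}\le1$. In both cases $\Sigma_j\le m_j\Lambda_j/(2k+2)$. Substituting $t_j=r^{3/4}e^{\Lambda_j}$, we obtain
$$\ln|\omega(x_j+v)|\le-\frac{m\Lambda_j}2+m_j\ln\Big(2zr^{-3/4}e^{-\Lambda_j/(2k+2)}\Big)+\lambda z.$$
The degree bounds show that $m_je^{-\Lambda_j/(2k+2)}\le r^{1.05}$, whether or not $j$ is remote. Using $\ln u\le u$, the last two terms total at most $(2r^{0.3}+\lambda)z\le r^{1/3}z$. This proves property 1.

**Properties 2 and 3.** For $t<r$, (6) gives $|\omega(x+v)|\le e^{1/r+\lambda z}$. If also $z\le r/3$, every nonremote factor lies in $[-1,1]$, and the product of the remote factors is $1+O(1/r)$. This proves property 2. At $x=0$ with $z\le r^{1/3}$, the product of the nonremote factors differs from $1$ by at most $kHmz^2/r^2\le r^{-1/4}$. This proves property 3. ∎

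### 6.3 The upper bound

**Proposition 6.3.** *If $Q$ has at most $k$ atoms and $\varepsilon\le c$, then $\deg_{8\varepsilon}(Q)\le2^k(H\ln(1/\varepsilon))^{O(1)}$.*

*Proof.* The score is linear in directions orthogonal to the span of the atoms, so we may assume $n\le k$. Set $r=(H\ln(1/\varepsilon))^{C'}$ for a large constant $C'$. Join atoms at distance less than $r$, and call the connected components clusters. Each has diameter at most $kr$.

Let $P_I$ be the mixture conditioned on cluster $I$, let $s_I$ be its score, and let $I(\mu)$ be the cluster containing $\mu$. For atoms $x,x'$, we have
$$\mathbb P(\mu=x,\mu'=x')\le\int\sqrt{\gamma_x\gamma_{x'}}=e^{-|x-x'|^2/8}.$$
The score $s$ is the posterior average of the $s_I$. Two applications of Jensen's inequality give
$$\mathbb E|s(Y)-s_{I(\mu)}(Y)|^2\le\mathbb E\big[|\mu-\mu'|^2\mathbf 1\{I(\mu)\ne I(\mu')\}\big]\le k^2r^2e^{-r^2/8}\le\varepsilon^2.\tag{7}$$

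By Proposition 5.4, there are polynomials $h_I$ with $\|s_I-h_I\|_{L^2(P_I)}\le\varepsilon$ and degree at most $\ell=\lceil r(k\ln(r/\varepsilon))^C\rceil$. Put $m=16\ell$ and $q=\lceil\log_2(k/\varepsilon)\rceil$. For large $C'$, we have $kHm\le r^{1.05}$ and $kq\le r^{0.05}$. This step needs the linear dependence on the radius in Proposition 5.4.

Let $\omega_x$ be the polynomial from Lemma 6.2 for the atom $x$. Define
$$\Psi_I=1-\prod_{x\in I}(1-\omega_x^2)^q,\qquad g=\sum_I\Psi_Ih_I .$$
Then $\deg g\le2^kr^2$.

We record two bounds. First, $\|s_I\|_{L^4(P_I)}\le\|\xi\|_{L^4}\le k$, so $\|h_I\|_x\le r$ for at least one $x\in I$. For any atom $x$, Lemma A.1 then gives
$$\|h_I\|_{L^4(\gamma_x)}\le t^{2\ell+1},\qquad t=\max\{r,\operatorname{dist}(x,I)\}.\tag{8}$$
Second, put $U=kq\big(3\exp(2r^{1/3}|\xi|)\big)^{kq+1}$. Gaussian concentration gives $\|U\|_{L^8}\le e^r$. Lemma 6.2 gives $1+|\Psi_I(x+\xi)|\le U$ for every atom $x$.

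**Atoms outside $I$.** For $x\notin I$, property 1 of Lemma 6.2 gives $|\Psi_I(x+\xi)|\le t^{-m/4}U$. By (8),
$$\|\Psi_Ih_I\|_x\le e^rt^{-4\ell}t^{2\ell+1}\le e^{-r}.\tag{9}$$

**Atoms in $I$.** Let $x\in I$. If $|\xi|\le r^{3/5}$, then $\omega_{x'}^2(x+\xi)\in[0,2]$ for all atoms $x'$, so $|1-\Psi_I(x+\xi)|\le1$. If $|\xi|\le r^{1/3}$, the factor belonging to $x$ improves this to $2^{-q}$. Moreover,
$$\|U\,\mathbf 1\{|\xi|>r^{3/5}\}\|_{L^4}\le e^{r-r^{6/5}/64}.$$
Together with $\mathbb P(|\xi|>r^{1/3})\le e^{-r^{2/3}/8}$, these bounds give $\|1-\Psi_I\|_{L^4(P_I)}\le3\varepsilon/k$.

Now write $s_I-\Psi_Ih_I=(1-\Psi_I)s_I+\Psi_I(s_I-h_I)$, and split the second term at $|\xi|=r^{3/5}$. Using (8) and $\ell\le r^{1.05}$,
$$\|s_I-\Psi_Ih_I\|_{L^2(P_I)}\le3\varepsilon+2\varepsilon+e^{r-r^{6/5}/64}(k+r^{2\ell+1})\le6\varepsilon.$$
Combining this with (7) and (9) yields $\|s-g\|_{L^2(P)}\le7\varepsilon+ke^{-r}\le8\varepsilon$. ∎

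## 7 Proof of Theorem 1.2 and the corollaries

*Proof of Theorem 1.2.* For part 1, apply Proposition 4.2 with $\psi(\mu)=\mu/D$ and $\delta=\varepsilon/D$, and average the squared error over $x\sim Q$. Conversely, Proposition 4.4 shows that error $\varepsilon$ requires
$$\sqrt d\ge\frac D{4\pi}\ln\frac{cD}{\varepsilon^2}\ge\frac D{4\pi}\ln\frac D\varepsilon .$$
Passing between $f$ and $s$ changes only a linear term.

Part 2 follows from Proposition 5.4 and from Proposition 5.5 with $k'=\min\{k,\lfloor D/10\rfloor+1\}$. Part 3 follows from Proposition 6.3 and (4). ∎

*Proof of Corollary 1.4.* The excess squared error of an estimator $g(Y)$ is $\|g-\langle\psi\rangle\|^2_{L^2(P)}$. Apply Proposition 4.2. ∎

*Proof of Corollary 1.5.* Translation invariance gives $E_\ell(h;x)\le\varepsilon$ for all $x$. By Theorem 1.3, each $h\in\mathcal H$ is within $18\varepsilon$ in $L^2(P)$ of a polynomial of degree $d=O(\ell+D^2\ln^2(2D))$. By [KKMS08], whenever every concept has a degree-$d$ approximation with $L^2$ error $\delta$ under the marginal, $L^1$ polynomial regression achieves excess error $O(\delta)$ in time $\operatorname{poly}(n^d,1/\delta)$. ∎

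*Proof of Corollary 1.6.* Let $V_i$ be the Voronoi cell of $c_i$. For $0<\delta<1$, put $R'=3R+2\sqrt{2\ln(k/\delta)}$, and let $f_i$ be the posterior mean for $Q$ conditioned on $B_{R'}(c_i)$. Lemma 5.3 of [GKL24] states that
$$\sum_i\int_{V_i}|f-f_i|^2dP\le(32+6R'^2)\delta.$$
With $\delta=(\varepsilon/kR)^C$, this is at most $\varepsilon^2/4$. Proposition 4.2 gives polynomials $g_i$ of the claimed degree with $\|f_i-g_i\|_x\le\varepsilon/(2\sqrt k)$ for all $x\in B_R(c_i)$.

Consider a mean $\mu$ with nearest center $c_j$. If $j=i$, let $x=\mu$. Otherwise let $x$ be the reflection of $\mu$ in the bisector of $c_i$ and $c_j$. In both cases $x\in B_R(c_i)$ and $\gamma_\mu\le\gamma_x$ on $V_i$. Hence $\sum_i\int_{V_i}|f_i-g_i|^2dP\le\varepsilon^2/4$, and the triangle inequality finishes the proof. ∎

## A Inequalities

**Lemma A.1.** *A vector-valued polynomial $g$ of degree at most $\ell$ satisfies*
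$$\|g\|_{L^8(\gamma_{x+v})}\le\big(3(1+|v|)\big)^\ell\|g\|_x.$$

*Proof.* The Hermite expansion gives $\|\partial_v^jg\|_x\le|v|^j\sqrt{\ell!/(\ell-j)!}\,\|g\|_x$. Taylor's formula then yields $\|g\|_{x+v}\le\sum_j\binom\ell j|v|^j\|g\|_x$. Gaussian hypercontractivity, applied to each coordinate and combined with Minkowski's inequality, costs a further factor $7^{\ell/2}$. ∎

**Lemma A.2.** *For $A\ge1$ and $0<\eta\le1/2$, there is a polynomial $b$ of degree $O(A\ln(1/\eta))$ that maps $[-A,A]$ into $[0,1]$ and satisfies*
$$|b(t)-\mathbf 1\{t<0\}|\le\eta\quad(1\le|t|\le A),\qquad|b(t)|\le e^{C|t|\ln(1/\eta)}\quad(t\in\mathbb R).$$

*Proof.* Jackson's theorem gives a polynomial of degree $O(A)$ mapping $[-A,A]$ into $[0,1]$ that is at least $3/4$ on $[-A,-1]$ and at most $1/4$ on $[1,A]$. Compose it with $p\mapsto\mathbb P(\mathrm{Bin}(N,p)>N/2)$, where $N=\lceil8\ln(1/\eta)\rceil$, and apply Hoeffding's inequality. For $|t|\ge A$, the extremal property of Chebyshev polynomials gives $|b(t)|\le(2|t|/A)^{\deg b}$. ∎

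We also used the following standard facts about $\xi\sim\mathcal N(0,I_n)$.

- **Isoperimetry** [Bor75]. If $\gamma(W)\ge1/2$, then $\gamma(W+B_t(0))\ge1-e^{-t^2/2}$.
- **Dual Sudakov inequality** [PT86]. For a seminorm $\|\cdot\|_*$, the ball $B_t(0)$ can be covered by $\exp\big(C(t\,\mathbb E\|\xi\|_*/\delta)^2\big)$ translates of $\{\|y\|_*\le\delta\}$.
- **Concentration of the norm.** For $\lambda\ge0$, $\mathbb Ee^{\lambda|\xi|}\le e^{\lambda\sqrt n+\lambda^2/2}$. For $t\ge2\sqrt n$, $\mathbb P(|\xi|>t)\le e^{-t^2/8}$.
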